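# MINIMUM VARIANCE IMPORTANCE SAMPLING CAN HAVE THE TAILS OF THE WORST KERNEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum variance $D$-kernel Population Monte Carlo algorithm has been stated to satisfy a moderate deviation principle at every scale $1\ll b_N\ll\sqrt N$ when the importance weights have an exponential moment. We show that this is true for $b_N=o(N^{1/4})$ and can fail from $N^{1/4}$ on. Under a non-degeneracy condition, we give a tail criterion that is necessary and sufficient for independent kernels. For Weibull-type tails, the rate function is non-convex at the critical scale and is that of the *worst* kernel beyond it. We then prove a lower bound for arbitrary adaptive procedures with independent proposals and an unknown dominating measure. If a proposal dominates the others on a region where its weighted integrand is not sub-Gaussian, then every minimum variance procedure has, at some moderate scale, tails no better than the information bound of that proposal alone.

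**Mathematics Subject Classification.** 60F10, 62L12, 65C05.

*Keywords and phrases.* Adaptivity, Bahadur efficiency, importance sampling, mixtures, moderate deviations, population Monte Carlo.

## 1. INTRODUCTION

Importance sampling approximates an integral
$$\pi(h)=\int_\Omega h(x)\pi(x)\,\mu(dx)$$
by a weighted average of $N$ simulations. When the proposal is a mixture of $D$ kernels, the asymptotic variance is a convex function $\sigma^2(\alpha)$ of the mixture weights. Douc, Guillin, Marin and Robert [6] introduced a Population Monte Carlo (PMC) update of $\alpha$ under which the asymptotic variance $\sigma_t^2$ of the estimator $\hat h_t$ decreases with the iteration $t$. Their Theorem 5.1 states that this gain carries over to the tails. For bounded $h$, and importance weights with an exponential moment, it gives
$$\lim_{N\to\infty}\frac1{b_N^2}\log\mathbb P\left(\sqrt N\,|\hat h_t-\pi(h)|>rb_N\right)=-\frac{r^2}{2\sigma_t^2}\qquad\text{whenever }1\ll b_N\ll\sqrt N.\tag{1}$$

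This paper determines how far (1) is valid. The update uses the *squares* of the importance weights. A single weight of order $\sqrt N$ is therefore invisible in $\hat h_t$ at the scale of (1), but it can hand the next iteration over to any kernel. If the weights have exponential tails, this event has probability $e^{-O(\sqrt N)}$, which competes with (1) as soon as $b_N$ reaches $N^{1/4}$.

We show that (1) holds for $b_N=o(N^{1/4})$ and that the exponent $1/4$ cannot be improved. For non-degenerate models with exponential tails and $b_N\gg N^{1/4}$, the variance in (1) is that of the worst kernel, at every iteration after the first. Theorem 5.1 of [6] is thus false as stated, and the adapted sampler can be arbitrarily worse than the uniform mixture it starts from. The Central Limit theorem and the variance reduction in [6] are not affected. We also prove that the difficulty is not specific to this update: under a tail condition, no procedure that attains the minimum variance can keep the corresponding tails over the whole moderate range.

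Moderate deviations are known for independent sums [8], for importance sampling with a fixed proposal [17] and for particle filters [7]. At the scale of the Central Limit theorem, adaptive importance sampling behaves like the oracle proposal [4]. We know of no earlier determination of the range over which such an oracle property persists. Our proofs use the single large jump mechanism of Nagaev [16], which here acts on the design rather than on the estimator.

The lower bound belongs to a line of work on the fragility of optimized sampling rules. Glynn and Juneja [11] exploit remote perturbations of small entropy in selection problems, and Fan and Glynn [10] show that optimized bandit algorithms have heavy-tailed regret. The closest result is that of Li and Wan [15], who show that tracking the rate-optimal allocation in ranking and selection can force a zero error exponent. Our bound concerns estimation with overlapping proposals, and it assumes only a guarantee on the estimator, from which the allocation has to be deduced. Ben Gal [3] gives a related limitation on certifying the variance of a fixed importance sampler.

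Section 2 recalls the algorithm. Section 3 describes its moderate deviations, and Section 4 those of the cumulated estimator. Section 5 contains the general lower bound and Section 6 the examples. Proofs are gathered in Section 7.

## 2. POPULATION MONTE CARLO

### 2.1. Monte Carlo setting

The target $\pi$ and the kernels $Q_1,\dots,Q_D$, $D\ge2$, have positive densities $\pi(y)$ and $q_d(x,y)$. The kernels are *independent* if they do not depend on $x$. The function $h\in L^1_\pi$ is not almost surely constant, and we set $\bar h=h-\pi(h)$ and $H=1+|\bar h|$.

The simplex $\mathcal S_D$ has vertices $e_d$ and center $\alpha^1=(1/D,\dots,1/D)$, and $|\cdot|$ is the $\ell^1$ norm. For $\alpha\in\mathcal S_D$, let $Q_\alpha$ have density $q_\alpha=\sum_d\alpha_dq_d$, and put
$$w_\alpha(x,y)=\frac{\pi(y)}{q_\alpha(x,y)},\qquad Y_\alpha=H(y)\,w_\alpha,\qquad Y=Y_{\alpha^1},\qquad Y_*=\max_dY_{e_d}.$$
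With $g_0>0$ the initial proposal, we assume that, for some $\lambda>0$,
$$C_0:=\sup_x\int He^{\lambda Y_*(x,\cdot)}\,d\pi<\infty\qquad\text{and}\qquad\int He^{\lambda H\pi/g_0}\,d\pi<\infty.\tag{B1}$$
For bounded $h$, this is assumption (A3) of [6] together with its analogue for $g_0$. It implies their (A1) and (A2). Define
$$m_d(\alpha,x)=\int\bar h^2w_\alpha\frac{\alpha_dq_d}{q_\alpha}\,d\pi,\qquad m_d(\alpha)=\int m_d(\alpha,x)\,\pi(dx),\qquad\sigma^2(\alpha)=\sum_dm_d(\alpha).$$
The function $\sigma^2=(\pi\otimes\pi)(\bar h^2w_\alpha)$ is positive, continuous and convex. Its maximum is therefore $\sigma^2_{\max}=\max_d\sigma^2(e_d)$.

Our negative results on PMC use a non-degeneracy condition:
$$\sigma^2\text{ is not constant and, for some }c>0,\quad|\bar h(y)|\ge cH(y)\text{ whenever }Y(x,y)\ge1/c.\tag{B2}$$
Its second part holds for every indicator function $h$.

### 2.2. $D$-kernel PMC

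The number $T\ge2$ of iterations is fixed.

> **Minimum variance $D$-kernel PMC algorithm** [6]
>
> At time 0, draw $N$ points from $g_0$, resample them multinomially with weights $\pi/g_0$ to obtain $(\tilde x_{i,0})$, and set $\alpha^{1,N}=\alpha^1$.
>
> At time $1\le t\le T$:
>
> a) Independently for each $i$, draw $K_{i,t}$ with law $\alpha^{t,N}$ and $x_{i,t}\sim Q_{K_{i,t}}(\tilde x_{i,t-1},\cdot)$. Set $\omega_{i,t}=w_{\alpha^{t,N}}(\tilde x_{i,t-1},x_{i,t})$.
>
> b) Compute $Z_t=N^{-1}\sum_i\omega_{i,t}$, $\ \hat h_t=(NZ_t)^{-1}\sum_i\omega_{i,t}h(x_{i,t})$ and
> $$S^t_d=\frac1N\sum_i\omega_{i,t}^2\,(h(x_{i,t})-\hat h_t)^2\,\mathbb I\{K_{i,t}=d\}.$$
>
> c) Set $\alpha^{t+1,N}=S^t/|S^t|$, keeping the old weights if $S^t=0$. Resample multinomially with weights $\omega_{i,t}$ to obtain $(\tilde x_{i,t})$.

The ideal weights are $\alpha^{t+1}=m(\alpha^t)/\sigma^2(\alpha^t)$. They lie in the interior of $\mathcal S_D$, and $\sigma_t^2=\sigma^2(\alpha^t)$ is non-increasing in $t$ ([6], Prop. 3.1).

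## 3. MODERATE DEVIATIONS

A *scale* is a sequence $b_N\to\infty$ such that $b_N/\sqrt N$ is non-increasing and tends to $0$. A Moderate Deviation Principle (MDP) is a large deviation principle with speed $b_N^2$ and a good rate function. We study
$$M^t=\frac{\sqrt N}{b_N}\,(\hat h_t-\pi(h)),\qquad\mathbf M=(M^1,\dots,M^T).$$
The tails of the weights enter through
$$L_-(u)=\inf_x\,\{-\log Q_{\alpha^1}(x,Y>u)\},\qquad L_+(u)=\sup_x\,\{-\log Q_{\alpha^1}(x,Y>u)\}.$$
These two functions coincide for independent kernels.

### 3.1. The range of validity

**Theorem 3.1.** *Assume (B1).*

*(i) If $L_-(\sqrt N)/b_N^2\to\infty$, then $\mathbf M$ satisfies the MDP with rate $\sum_tz_t^2/(2\sigma_t^2)$.*

*(ii) Conversely, under (B2), if $M^t$ satisfies the MDP with rate $z^2/(2\sigma_t^2)$ for some $t\ge2$, then $L_+(\sqrt N)/b_N^2\to\infty$.*

The criterion evaluates the tail at $\sqrt N$, whereas the criterion for independent sums evaluates it at $b_N\sqrt N$ [8]. The difference is due to adaptation: with frozen mixture weights, Lemma 7.2 gives the Gaussian rate at every scale.

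**Corollary 3.2.** *Under (B1), the MDP of Theorem 3.1(i) holds at every scale $b_N=o(N^{1/4})$. Assume also (B2).*

*(i) If $L_-(u)\asymp L_+(u)\asymp u^\gamma$ with $1\le\gamma<2$, it holds if and only if $b_N=o(N^{\gamma/4})$.*

*(ii) For independent kernels, it holds at all scales if and only if $Y$ is sub-Gaussian under $Q_{\alpha^1}$.*

*Proof.* Assumption (B1) gives $L_-(u)\ge\lambda u-C$, by (5) below. Only the necessity in (ii) is then not immediate. If $Y$ is not sub-Gaussian, $\liminf_nL_+(\sqrt n)/n=0$. Hence $b_N^2=N\min_{n\le N}(1+L_+(\sqrt n))/n$ defines a scale, and $b_N^2=1+L_+(\sqrt N)$ infinitely often. $\square$

The gap in the proof of Theorem 5.1 of [6] is the use of Hoeffding's inequality at its end. That inequality concentrates the conditional variance around $\sigma^2(\alpha^{T,N})$, which is random, and not around $\sigma^2(\alpha^T)$.

### 3.2. Beyond the range

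**Theorem 3.3.** *Assume (B1–B2) and that $L_+(u\sqrt N)/b_N^2\to0$ for every $u>0$. Then $\mathbf M$ satisfies the MDP with rate*
$$\frac{z_1^2}{2\sigma_1^2}+\sum_{t=2}^T\frac{z_t^2}{2\sigma_{\max}^2}.$$

In the setting of Corollary 3.2(i), this applies to every scale $b_N\gg N^{\gamma/4}$. A non-constant convex function has no interior maximum, so $\sigma^2_{\max}>\sigma_1^2$. Every adapted iteration is then strictly worse than the first one.

### 3.3. The critical scale

Assume that there is $\gamma\in[1,2)$ such that, for each interior $\alpha$,
$$-u^{-\gamma}\log Q_\alpha(x,\,w_\alpha|\bar h|>u)\xrightarrow[u\to\infty]{}\kappa(\alpha)\in(0,\infty)\quad\text{uniformly in }x.\tag{B3}$$

**Theorem 3.4.** *Under (B1–B3) and with $b_N=N^{\gamma/4}$, $\mathbf M$ satisfies the MDP with rate*
$$I(z)=\inf\left\{\sum_{t=1}^T\frac{z_t^2}{2\sigma^2(a^t)}+\sum_{t=1}^{T-1}\kappa(a^t)\sum_{d=1}^D(j^t_d)^{\gamma/2}\right\},$$
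*where the infimum is over $j^1,\dots,j^{T-1}\in[0,\infty)^D$, and*
$$a^1=\alpha^1,\qquad a^{t+1}=\frac{m(a^t)+j^t}{\sigma^2(a^t)+|j^t|}.$$

In particular, the rate of $M^2$ is
$$I_2(z)=\inf_j\left\{\frac{z^2}{2\sigma^2(a^2(j))}+\kappa(\alpha^1)\sum_dj_d^{\gamma/2}\right\}.$$

**Corollary 3.5.** *Under the same assumptions, there is $z_c\in(0,\infty)$ such that $I_2(z)=z^2/(2\sigma_2^2)$ if and only if $|z|\le z_c$. The function $I_2$ is not convex, and $I_2(z)\sim z^2/(2\sigma^2_{\max})$ as $|z|\to\infty$.*

*Proof.* Let $G(j)=\frac12(\sigma_2^{-2}-\sigma^{-2}(a^2(j)))$. Then $G(j)\le C\min(|j|,1)$, and $G$ is positive at large multiples of a worst vertex. As $\gamma<2$, the ratio $\kappa(\alpha^1)\sum_dj_d^{\gamma/2}/G(j)$ attains a positive minimum $z_c^2$ on $\{G>0\}$, at some $j^*$. This gives the first claim.

The parabola associated with $j^*$ lies above $I_2$ and meets it at $z_c$, with a slope smaller than the left derivative of $I_2$. This rules out convexity. The equivalent at infinity follows by sending $j$ to infinity along a worst vertex. $\square$

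## 4. A CUMULATED ESTIMATOR

The iterations are pooled in [6] with weights $\hat\beta_t\propto\hat\sigma_t^{-2}$ summing to one, where $\hat\sigma_t^2=|S^t|/Z_t^2$. We take equal weights if some $\hat\sigma_t$ vanishes. Leaving out the initial sample, the rescaled error is $M^c=\sum_{t=1}^T\hat\beta_tM^t$.

**Proposition 4.1.** *Under the assumptions of Theorem 3.1(i), $M^c$ satisfies the MDP with rate $\frac{z^2}2\sum_t\sigma_t^{-2}$. Under those of Theorem 3.3, it satisfies the MDP with rate $z^2/(2\sigma^2_{\max})$.*

In the second regime, $T$ pooled iterations are worth a single iteration of the worst kernel.

## 5. A LOWER BOUND FOR ALL MINIMUM VARIANCE PROCEDURES

We now consider independent proposals and drop (B1–B3). The $q_d$ may vanish. We only require $q_{\alpha^1}>0$ and $\pi((1+h^2)w_{\alpha^1})<\infty$.

A lower bound has to specify what the algorithm does not know. Following Kong *et al.* [14], we take this to be the dominating measure. A *model* is a function $f$, bounded above and away from zero, with $Q_d(f)=1$ for all $d$. Its proposals are $fQ_d$ and its target is $\pi_f=f\pi/\pi(f)$. The importance ratios are the same in all models, up to the normalizing constant. The best mixture variance in model $f$ is
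$$s_f^2=\inf_\alpha\ \pi\!\left(fw_\alpha(h-\pi_f(h))^2\right)/\pi(f)^2 .$$

A *procedure* makes $N$ draws, each from a proposal chosen in view of the past and of external randomness, and returns any estimator $\hat h$. It may depend on everything except $f$. We write $\mathbb P_f$ for its law, $\mathbb P=\mathbb P_1$, and $\mathcal N$ for a standard normal variable.

**Definition 5.1.** A procedure is *$\rho$-efficient*, $\rho\ge1$, if for every model $f$ and every $z>0$,
$$\limsup_N\mathbb P_f\left(\sqrt N|\hat h-\pi_f(h)|>z\right)\le P(\sqrt\rho\,s_f|\mathcal N|>z).$$
For $1<\Lambda\le\infty$, proposal $d$ is *$\Lambda$-heavy* if there are a set $G$ and $c>0$ such that $|\bar h|\ge c$ and $q_l\le q_d/\Lambda$ on $G$ for all $l\ne d$, and
$$\int_G\exp(\eta\,w_{e_d}^2\bar h^2)\,dQ_d=\infty\quad\text{for every }\eta>0.$$

The case $\rho=1$ is the goal of minimum variance adaptation. Under (B1), for instance, it is met by minimizing the empirical variance on a growing pilot sample of size $o(N)$, as in two-stage schemes [12].

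An arbitrary estimator may use control variates, so the relevant benchmark is the information bound $v(\alpha)$ defined by
$$\frac1{v(\alpha)}=\inf_{\varphi\in\Phi}Q_\alpha(\varphi^2),\qquad\Phi=\{\varphi\text{ bounded}:\ Q_d(\varphi)=0\text{ for all }d,\ \pi(\bar h\varphi)=1\}.$$
We assume $\Phi\neq\emptyset$, since otherwise all models have the same integral. When $q_\alpha>0$, the Cauchy–Schwarz inequality gives $v(\alpha)\le\sigma^2(\alpha)$. Equality holds if some involution preserves $\mu$, $\pi$ and every $q_d$ and changes the sign of $\bar h$, as one sees by taking $\varphi$ proportional to symmetric truncations of $\bar hw_\alpha$.

**Theorem 5.2.** *Let proposal $d$ be $\Lambda$-heavy, let $1\le\rho<\Lambda$, and set*
$$\mathcal C=\left\{\alpha\in\mathcal S_D:\ \alpha_d+\frac{1-\alpha_d}\Lambda\ge\frac1\rho\right\},\qquad v_*=\inf_{\alpha\in\mathcal C}v(\alpha).$$
*Every $\rho$-efficient procedure satisfies*
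$$\limsup_{\varepsilon\to0}\ \limsup_{N\to\infty}\ -\frac1{N\varepsilon^2}\log\mathbb P(|\hat h-\pi(h)|>\varepsilon)\le\frac1{2v_*}.\tag{2}$$
*Moreover, there is a scale $b_N$, depending on the procedure, such that for all $r>0$*
$$\liminf_{N\to\infty}\frac1{b_N^2}\log\mathbb P\left(\sqrt N|\hat h-\pi(h)|>rb_N\right)\ge-\frac{r^2}{2v_*}.\tag{3}$$
*For $\rho=1$, we have $v_*=v(e_d)$.*

Inequality (2) bounds the effective variance of Bahadur [1] from below. It holds at the given model, not only in a minimax sense.

## 6. APPLICATIONS

### 6.1. A normal toy example

Let $\pi=g_0$ be the standard normal law on $\mathbb R^2$ and $h(y)=\operatorname{sign}(y_1)$. With $k(\nu)=E[(1+\nu\mathcal N^2)^{-1}]$ and $\nu>400$, take the independent kernels
$$q_1(y)=\frac{\pi(y)}{k(1)(1+y_1^2)},\qquad q_2(y)=\frac{\pi(y)}{k(\nu)(1+\nu y_2^2)}.$$
The weights grow quadratically, so (B1) and assumptions (A1–A3) of [6] hold. We have $\sigma^2(e_1)=2k(1)\le2$ and $k(\nu)\ge\frac12P(|\mathcal N|\le\nu^{-1/2})\ge\nu^{-1/2}/5$. Hence
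$$\sigma_t^2\le\sigma_1^2\le2\sigma^2(e_1)\le4,\qquad\sigma^2_{\max}=\sigma^2(e_2)=(1+\nu)k(\nu)\ge\sqrt\nu/5.\tag{4}$$
Thus (B2) holds. Gaussian large deviations applied to $y/\sqrt u$ give $L_\pm(u)\asymp u$, and (B3) with $\gamma=1$ and
$$\kappa(\alpha)=\frac12\left(\sqrt{\frac{\alpha_1}{k(1)}}+\sqrt{\frac{\alpha_2}{\nu k(\nu)}}\right)^2.$$
Consequently, for $t\ge2$, (1) holds at scales $b_N=o(N^{1/4})$ and the Gaussian MDP fails at all others. For $b_N\gg N^{1/4}$, the variance in (1) must be replaced by $\sigma^2_{\max}$, which exceeds it by a factor of at least $\sqrt\nu/20$.

The second kernel is also $\Lambda$-heavy for every finite $\Lambda$. Indeed, $G=\{q_1\le q_2/\Lambda\}$ contains a region $\{|y_1|\ge C(1+|y_2|)\}$, on which $\exp(\eta w_{e_2}^2)$ is not $Q_2$-integrable. The symmetry $y\mapsto-y$ gives $v=\sigma^2$. So *every* $1$-efficient procedure satisfies (2) and (3) with $v_*=\sigma_{\max}^2\ge\sqrt\nu/5$, while the uniform mixture has variance at most $4$ at all scales.

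If $h$ and the weight of one kernel are bounded, then $Y$ is bounded, and under (B1) the limit (1) holds at all scales. Such a defensive kernel does not suffice for unbounded $h$. For a standard normal target on $\mathbb R$, $h(y)=y^2$, $g_0=q_1=\pi$ and any $q_2\neq\pi$ with $q_2/\pi$ bounded above and below, Corollary 3.2(i) applies with $\gamma=1$.

### 6.2. Stratified sampling

Let the $Q_d$ be the conditional laws of $\pi$ on the strata $\Omega_d$ of a partition, with $\pi(h^2)<\infty$. The variance under Neyman's allocation is at most $s_f^2$. Any procedure that is asymptotically normal with this variance in every model is therefore $1$-efficient. This is the guarantee sought by adaptive stratification [9].

**Corollary 6.1.** *Suppose that $h$ is not sub-Gaussian on one stratum and is not constant on another. Every $1$-efficient procedure satisfies $\mathbb P(|\hat h-\pi(h)|>\varepsilon)=e^{-o(N)}$ for all small $\varepsilon>0$.*

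By contrast, proportional allocation has exponentially small error probabilities as soon as $h$ has an exponential moment.

## 7. PROOFS

### 7.1. Preliminary estimates

Sections 7.1–7.4 assume (B1). We write $b=b_N$, and $C$ denotes a constant that may change from line to line. Let $\Pi=H\pi$, so that $Q_\alpha(x,dy)=\Pi(dy)/Y_\alpha$. Then
$$\frac YD\le Y_\alpha\le\min\left(Y_*,\frac Y{D\min_d\alpha_d}\right),\qquad Q_\alpha\le DQ_{\alpha^1},\qquad Q_\alpha(x,e^{\lambda Y_\alpha})\le e^\lambda+C_0.\tag{5}$$

Let $0<p\le1$ and $R=\lambda^{-1}\log(2C_0/p)$. Since $\Pi(Y_*>R)\le p/2$,
$$\Pi(E)\ge p\quad\Longrightarrow\quad Q_d(x,\,E\cap\{Y_*\le R\})\ge\frac p{2R}\quad\text{for every }d.\tag{6}$$
Moreover $\Pi(E)\ge Q_\alpha(x,E)$ if $Y_\alpha\ge1$ on $E$. This is why a large weight can be assigned to any kernel.

An event is *negligible* if $b^{-2}$ times the logarithm of its probability tends to $-\infty$. The *state* at time $t$ consists of the mixture weights and the ancestors $(\tilde x_{i,t-1})$.

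**Lemma 7.1.** *For any rule for updating the mixture weights, there is $\delta_N\to0$ such that, outside a negligible event, for all $t\le T$,*
$$|Z_t-1|\le\delta_N,\qquad|\hat h_t-\pi(h)|\le\delta_N,\qquad\sup_{\alpha,d}\Big|\frac1N\sum_im_d(\alpha,\tilde x_{i,t-1})-m_d(\alpha)\Big|\le\delta_N.$$

*Proof.* Let $|g|\le CH$. Given the past, the variables $\omega_{i,t}g(x_{i,t})$ are independent, with mean $\pi(g)$ and a uniformly bounded exponential moment. By Bernstein's inequality, their average is within any fixed $\delta$ of $\pi(g)$, except with probability $e^{-cN}$ for large $N$. This also holds at time $0$. For bounded $g$, Hoeffding's inequality applied to the resampling step gives the same conclusion for $N^{-1}\sum_ig(\tilde x_{i,t})$.

Next,
$$m_d(\alpha,x)=\int(\bar h/H)^2\,\alpha_dY_\alpha^2/Y_{e_d}\,d\Pi,$$
and the integrand is at most $Y_*$. On the set where all the $Y_{e_l}$ lie in $[1/R,R]$, it is Lipschitz in $\alpha$ with a constant depending only on $R$. The complement has $\Pi$-measure at most $C_0e^{-\lambda R}+D/R$, and $\Pi(Y_*^2)\le C$. The functions $\alpha\mapsto m_d(\alpha,x)$ are thus uniformly bounded and equicontinuous, and the supremum reduces to a finite net. Since $b^2=o(N)$, we may let $\delta$ tend to $0$ slowly. $\square$

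A state satisfying the third inequality is called *regular*. Dropping the time index, put $\xi_i=\omega_i\bar h(x_i)$ and, for $J\subset\{1,\dots,N\}$,
$$\tilde M_J=\frac1{b\sqrt N}\sum_{i\in J}\xi_i,\qquad\tilde S_{J,d}=\frac1N\sum_{i\in J}\xi_i^2\,\mathbb I\{K_i=d\}.$$
We omit $J$ when it is the whole population.

**Lemma 7.2.** *Let $J$ omit at most $D$ indices. Conditionally on a regular state with weights $\alpha$, uniformly in this state and in bounded $\theta$ and $z$:*

*(a) $\log\mathbb E\exp(\theta b^2\tilde M_J)=b^2(\theta^2\sigma^2(\alpha)/2+o(1))$;*

*(b) for each $\delta>0$, the event*
$$|\tilde M_J-z|\le\delta,\qquad|\tilde S_J-m(\alpha)|\le\delta,\qquad\frac1N\sum_{i\in J}\omega_i^2\le C$$
*has probability at least $\exp\{-b^2(z^2/(2\sigma^2(\alpha))+o(1))\}$.*

*Proof.* Let $\tau=\theta b/\sqrt N\to0$. The $\xi_i$ are independent and centered, and (5) gives $\log\mathbb Ee^{\tau\xi_i}=\tau^2\mathbb E\xi_i^2/2+O(|\tau|^3)$. Summing over $i$ proves (a).

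For (b), take $\theta=z/\sigma^2(\alpha)$ and tilt the law of each particle by $e^{\tau\xi_i}$. Under the new law, $\tilde M_J$ has mean $z+o(1)$ and variance $O(b^{-2})$. The means of $\xi_i^2\mathbb I\{K_i=d\}$ and $\omega_i^2$ change by $O(|\tau|)$, and their variances remain bounded. The event therefore has tilted probability tending to one, even with $|\tilde M_J-z|\le o(1)$. On it, by (a), the density of the original law with respect to the tilted one is $\exp\{-b^2(z^2/(2\sigma^2(\alpha))+o(1))\}$. $\square$

By Chebyshev's inequality, (a) yields the exponential tightness of $\tilde M$ and the local upper bound
$$\mathbb P(|\tilde M-z|\le\delta)\le\exp\{-b^2(z^2/(2\sigma^2(\alpha))-O(\delta)-o(1))\}.\tag{7}$$

From now on we discard the negligible event of Lemma 7.1, which has no effect on estimates of order $e^{-O(b^2)}$. Then $M=\tilde M/Z=\tilde M(1+o(1))$. Minkowski's inequality gives $|S_d^{1/2}-\tilde S_d^{1/2}|\le\delta_N(N^{-1}\sum_i\omega_i^2)^{1/2}$. Therefore
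$$\frac1N\sum_i\omega_i^2\le C(1+|\tilde S|)\quad\Longrightarrow\quad|S-\tilde S|=o(1+|\tilde S|).\tag{8}$$

Joint bounds over several iterations are obtained by multiplying conditional bounds. We use the fact that exponential tightness and matching bounds for small balls imply the MDP ([5], Th. 4.1.11 and Lemma 1.2.18).

### 7.2. Proof of Theorem 3.1

*Part (i).* We show by induction that, for each $\delta>0$, the event $|\alpha^{t,N}-\alpha^t|>\delta$ is negligible. Condition on a regular state whose weights $\alpha$ are close to the interior point $\alpha^t$, so that $Y_\alpha\le CY$. Let $Y_i$ be the value of $Y$ at particle $i$. Let $U_i$ be either $\xi_i^2\mathbb I\{K_i=d\}$ or $\omega_i^2$, multiplied by $\mathbb I\{Y_i\le\sqrt N\}$.

The truncation changes the means by $o(1)$. It affects some particle with probability at most $DNe^{-L_-(\sqrt N)}$, which is negligible because $L_-(\sqrt N)$ dominates both $b^2$ and $\log N$.

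Fix $A>0$ and let $\theta=\pm Ab_N^2/N$. On $\{n<Y_i^2\le n+1\}$, with $1\le n<N$, the monotonicity of $b_n^2/n$ gives
$$|\theta|U_i\le CAb_n^2\le L_-(\sqrt n)/2\qquad\text{for }n\ge n_0(A).$$
This event has probability at most $De^{-L_-(\sqrt n)}$, and $\sum_n(n+1)^2e^{-L_-(\sqrt n)/2}<\infty$. Hence $\mathbb E[U_i^2e^{|\theta|U_i}]\le C(A)$, and
$$\mathbb P\Big(\Big|\sum_i(U_i-\mathbb EU_i)\Big|>\delta N\Big)\le2e^{-\delta N|\theta|+C(A)N\theta^2}=2e^{-A\delta b^2+o(b^2)}.\tag{9}$$

Since $A$ is arbitrary, outside a negligible event $\tilde S^t$ is close to $m(\alpha)$ and $N^{-1}\sum_i\omega_i^2$ is bounded. By (8), $S^t$ is close to $m(\alpha^t)$. Thus $\alpha^{t+1,N}$ is close to $\alpha^{t+1}$, and $\hat\sigma_t^2$ is close to $\sigma_t^2$. This completes the induction, and (7) and Lemma 7.2(b) give the MDP.

The weights $\hat\beta_t$ concentrate in the same way around the normalized $\sigma_t^{-2}$. The contraction principle then proves the first part of Proposition 4.1.

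*Part (ii).* We first claim that, for some $d$,
$$\sigma^2((1-s)\alpha^t+se_d)>\sigma_t^2\qquad\text{for all }s\in(0,1].\tag{10}$$
The derivatives of $\sigma^2$ at $\alpha^t$ towards the vertices, weighted by $\alpha^t_d$, sum to zero. If one of them is positive, (10) follows by convexity. Otherwise they all vanish, and we choose $d$ with $\sigma^2(e_d)>\sigma_t^2$. Then $q_d\ne q_{\alpha^t}$ on a set of positive measure where $\bar h\neq0$. So $\sigma^2$ is strictly convex on the segment, and (10) follows again.

Suppose that $L_+(\sqrt N)\le Ab^2$ along a subsequence. Apply Lemma 7.2(b) with $z=0$ and small $\delta$ at times $1,\dots,t-2$. With probability $e^{-o(b^2)}$, $\alpha^{t-1,N}$ is then as close to $\alpha^{t-1}$ as we wish.

At time $t-1$, require that particle $1$ have $K_1=d$, $Y>\sqrt N$ and $Y_*=O(b^2)$. By (6), this has probability at least $e^{-(A+o(1))b^2}$. By (B2) and (5), $\xi_1^2/N\ge c^2/D^2$ and $\omega_1\le|\xi_1|/c$. Apply Lemma 7.2(b) with $z=0$ to the other particles.

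By (8), $\alpha^{t,N}$ is now close to a point $(1-s)\alpha^t+se_d$ with $s\ge s_0>0$. By (10), $\sigma^2(\alpha^{t,N})\ge\sigma_t^2+\eta$ for a fixed $\eta>0$. A last application of Lemma 7.2(b) gives, along the subsequence,
$$\liminf\frac1{b^2}\log\mathbb P(|M^t-z|\le1)\ge-A-\frac{z^2}{2(\sigma_t^2+\eta)}.$$
For large $z$, this exceeds the upper bound $-(z-1)^2/(2\sigma_t^2)$ required by the MDP. $\square$

### 7.3. Proof of Theorem 3.3 and Proposition 4.1

The upper bound follows from (7), since $\alpha^{1,N}=\alpha^1$ and $\sigma^2(\alpha)\le\sigma^2_{\max}$ for all $\alpha$.

For the lower bound, fix $z\in\mathbb R^T$, a worst kernel $d$ and a large $u$. At each time $t<T$, require that particle $1$ have $K_1=d$, $Y>u\sqrt N$ and $Y_*=O(b^2)$. As long as $\alpha_d^{t,N}\ge1/D$, this has conditional probability $e^{-o(b^2)}$ by (6). Apply Lemma 7.2(b) with $z_t$ to the other particles, and to the whole population at time $T$.

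The forced particle contributes $O(b/\sqrt N)=o(1)$ to $\tilde M^t$. It contributes at least $c^2u^2/D^2$ to $\tilde S_d^t$, while the other contributions to $\tilde S^t$ are bounded. As before, (8) applies and gives
$$|\alpha^{t+1,N}-e_d|=O(u^{-2})+o(1).$$
In particular $\alpha_d^{t+1,N}\ge1/D$, so the construction can continue. We multiply the conditional bounds and let $u\to\infty$. The continuity of $\sigma^2$ at $e_d$ gives the lower bound.

For the cumulated estimator, the upper bound follows from $|M^c|\le\max_t|M^t|$. For the lower bound, use the same event with $z_1=\dots=z_{T-1}=0$. On it, $\hat\sigma_t^2\ge u^2/C$ for $t<T$ and $0<\hat\sigma_T^2\le C$. Hence $\hat\beta_T=1-O(u^{-2})$, and $M^c$ is close to $z_T$. $\square$

### 7.4. Proof of Theorem 3.4

Here $b^2=N^{\gamma/2}$.

**Lemma 7.3.** *Condition on any sequence of regular states whose weights tend to an interior point $a$. Then $(\tilde M,\tilde S)$ satisfies the MDP with rate*
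$$J_a(z,s)=\frac{z^2}{2\sigma^2(a)}+\kappa(a)\sum_d(s_d-m_d(a))^{\gamma/2}$$
*if $s\ge m(a)$ coordinatewise, and $J_a=\infty$ otherwise.*

*Proof.* The ratio $q_\alpha/q_a$ tends to $1$ uniformly. So for $\kappa'<\kappa(a)<\kappa''$ and all large $N$ and $u$, (B3) gives
$$e^{-\kappa''u^\gamma}\le\mathbb P(|\xi_i|>u)\le e^{-\kappa'u^\gamma}.\tag{11}$$

*Lower bound.* Let $j=s-m(a)\geq0$. For each $d$ with $j_d>0$, require that particle $d$ have label $d$ and satisfy $\sqrt{j_dN}<|\xi_d|\le(1+\delta)\sqrt{j_dN}$. Take $\kappa'$ and $\kappa''$ close to $\kappa(a)$ in (11), and use (6) to prescribe the label. This event has probability at least $\exp\{-b^2(\kappa(a)j_d^{\gamma/2}+o(1))\}$. These particles contribute $O(1/b)$ to $\tilde M$, and Lemma 7.2(b) handles the others.

*Upper bound.* Write $\tilde S=S'+B$, where $B$ collects the particles with $|\xi_i|>\varepsilon\sqrt N$. For the remaining particles and $\theta=\pm Ab^2/N$, we have $|\theta|\xi_i^2\le A\varepsilon^{2-\gamma}|\xi_i|^\gamma$. Given $A$, choose $\varepsilon$ with $A\varepsilon^{2-\gamma}\le\kappa'/2$. The computation leading to (9) then applies, and
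$$\mathbb P\left(\max_d|S'_d-m_d(a)|>2\delta\right)\le e^{-A\delta b^2+o(b^2)}.\tag{12}$$

By the subadditivity of $x\mapsto x^{\gamma/2}$,
$$b^2\sum_dB_d^{\gamma/2}\le\sum_i|\xi_i|^\gamma\,\mathbb I\{|\xi_i|>\varepsilon\sqrt N\}.$$
Let $0<\kappa_1<\kappa'$ and $\tau\to0$. Since $\gamma\ge1$ and $\mathbb Ee^{\tau\xi_i}\ge1$, (11) gives
$$\mathbb E\exp\left(\tau\xi_i+\kappa_1|\xi_i|^\gamma\mathbb I\{|\xi_i|>\varepsilon\sqrt N\}\right)\le(1+o(1/N))\,\mathbb Ee^{\tau\xi_i}.$$
With Lemma 7.2(a), we obtain for every fixed $\vartheta\in\mathbb R$
$$\mathbb E\exp\Big\{b^2\Big(\vartheta\tilde M+\kappa_1\sum_dB_d^{\gamma/2}\Big)\Big\}\le e^{b^2(\vartheta^2\sigma^2(a)/2+o(1))}.$$
Combine Chebyshev's inequality with (12), and let $A\to\infty$ and $\kappa_1\to\kappa(a)$. This proves exponential tightness and the local upper bound. When $s\not\ge m(a)$, the bound follows from (12) and $B\ge0$. $\square$

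Since the sequence of states is arbitrary, the bounds of Lemma 7.3 hold uniformly for weights near $a$, up to an arbitrarily small error in the exponent. On compact subsets of the interior, (B2) and (5) give $\omega_i\le C(1+|\xi_i|)$, so (8) applies.

For any $A$, outside an event of probability $e^{-Ab^2}$, $\tilde S^t$ is bounded and at least $m(\alpha^{t,N})/2$. By induction, the weights then stay in a compact subset of the interior. Hence $(\tilde M^t,\tilde S^t)_{t\le T}$ is exponentially tight.

Now multiply the conditional bounds for small balls, choosing the radii backwards in $t$. This shows that $(\tilde M^t,\tilde S^t)_{t\le T}$ satisfies the MDP with rate $\sum_tJ_{a^t}(z_t,s^t)$, where $a^{t+1}=s^t/|s^t|$ and the sum is infinite as soon as one term is. Projecting on $z$, with $j^t=s^t-m(a^t)$ and the optimal choice $j^T=0$, gives the theorem. $\square$

### 7.5. Proof of Theorem 5.2 and Corollary 6.1

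We may assume $\pi(h)=0$, and we write $w=w_{e_d}$. Let $a_l(f)$ be the expected proportion of draws from proposal $l$ under $\mathbb P_f$. The chain rule and the data processing inequality for the Kullback divergence (see [13], Lemma 1) give, for every event $E$,
$$\mathbb P_f(E)\log\frac1{\mathbb P_{f'}(E)}-\log2\le N\sum_la_l(f)\,\mathrm{KL}(fQ_l\,\|\,f'Q_l).\tag{13}$$

Fix $\varphi\in\Phi$ and put $Z_\varepsilon=1+\varepsilon\pi(\varphi)$ and $h_\varepsilon=\varepsilon/Z_\varepsilon$. Take $\varepsilon>0$ so small that $\varepsilon\|\varphi\|_\infty\le1/4$ and $h_\varepsilon\le c/2$. We shall prove that, for $0<\varepsilon'<h_\varepsilon$,
$$\limsup_N-\frac1N\log\mathbb P(\hat h>\varepsilon')\le\max_{\alpha\in\mathcal C}Q_\alpha\big((1+\varepsilon\varphi)\log(1+\varepsilon\varphi)\big).\tag{14}$$
The idea is to add to $1+\varepsilon\varphi$ a remote perturbation which costs no entropy but carries almost all the variance.

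*Step 1: remote sets.* Since proposal $d$ is heavy,
$$\liminf_{n\to\infty}\ -n^{-2}\log Q_d(G\cap\{n\le w|h|<n+1\})=0.$$
On this slice $w\le(n+1)/c$. Split it into $O(n)$ pieces according to the sign of $h$ and the integer part of $w$, and keep the most probable piece. Along a subsequence $n\to\infty$, we obtain sets $A_n\subset G$ with $p_n=Q_d(A_n)\to0$ and $\log(1/p_n)=o(n^2)$. Moreover, uniformly on $A_n$,
$$wh/n\to\varsigma\in\{-1,1\},\qquad w/n\to\ell\in[0,1/c].$$
Set $\Delta=\varsigma-\ell h_\varepsilon$, so that $|\Delta|\ge1/2$.

*Step 2: a family of models.* The linear map $g\mapsto(Q_l(g))_l$ on bounded functions has a finite-dimensional range. There are therefore uniformly bounded functions $\zeta_n$ with $Q_l(\zeta_n)=Q_l(A_n)/p_n$ for all $l$. Fix $\delta\in(0,1/4)$ and a large $\Theta$, and define
$$\chi=n^{-2}(\mathbb I_{A_n}/p_n-\zeta_n),\qquad f_\theta=1+\varepsilon\varphi+\theta\chi,\qquad\theta\in[\Theta,\Theta+2].$$
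For large $n$, each $f_\theta$ is a model and $f_\theta\ge1/2$. Let $\psi(\theta)=\pi_{f_\theta}(h)$. All the limits in this step are as $n\to\infty$, uniformly in $\theta$.

Since $n\pi(\chi)\to\ell$ and $n\pi(h\chi)\to\varsigma$,
$$\pi(f_\theta)\to Z_\varepsilon,\qquad\psi(\theta)\to h_\varepsilon,\qquad n\psi'(\theta)\to\Delta/Z_\varepsilon.\tag{15}$$

For $\alpha=(1-\delta)e_d+\delta\alpha^1$, we have $w_\alpha\le w/(1-\delta)$ on $G$ and $w_\alpha\le w_{\alpha^1}/\delta$ everywhere. Also $f_\theta\le2+\theta\mathbb I_{A_n}/(p_nn^2)$. Hence
$$Z_\varepsilon^2s_{f_\theta}^2\le B_\delta+\theta\Delta^2/(1-\delta)+o(1),\tag{16}$$
where $B_\delta$ does not depend on $\Theta$ or $n$.

On $A_n$ we have $f_\theta\ge\theta/(p_nn^2)$, and elsewhere $\chi=O(n^{-2})$. The Fisher informations $i_l(\theta)=Q_l(\chi^2/f_\theta)$ thus satisfy
$$n^2i_d(\theta)\le\frac1\theta+o(1),\qquad n^2i_l(\theta)\le\frac1{\Lambda\theta}+o(1)\quad(l\ne d).\tag{17}$$

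Finally, the contribution of $A_n$ to $Q_l(f_\theta\log f_\theta)$ is at most $(2p_n+\theta/n^2)\log(2+\theta/(p_nn^2))$. This tends to $0$ because $\log(1/p_n)=o(n^2)$. Therefore
$$\mathrm{KL}(f_\theta Q_l\,\|\,Q_l)\to Q_l\big((1+\varepsilon\varphi)\log(1+\varepsilon\varphi)\big).\tag{18}$$

*Step 3: efficiency forces the allocation.* We use the translation argument of Bahadur [2]. Fix a large $n$. With extrema taken over $[\Theta,\Theta+2]$, put
$$\bar s^2=\rho\sup s_{f_\theta}^2,\qquad\underline\psi'=\inf|\psi'|>0,\qquad\bar\imath_l=\sup i_l.$$
Let $F(y)=P(|\mathcal N|>y)$ and fix a large $z$. Call $\theta$ *good* if
$$\mathbb P_{f_\theta}\left(\sqrt N|\hat h-\psi(\theta)|>y\bar s\right)\le2F(y)\qquad\text{for }y=z\text{ and }y=\sqrt z.$$
Each $\theta$ is good for all large $N$. By dominated convergence, the Lebesgue measure of the bad set tends to $0$.

Let $\tau=(z+\sqrt z+1)\bar s/\underline\psi'$. For large $N$, we can choose $\theta_N\in[\Theta,\Theta+1]$ such that both $\theta_N$ and $\theta_N'=\theta_N+\tau/\sqrt N$ are good. The event
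$$E_N=\left\{\sqrt N|\hat h-\psi(\theta_N)|\le\sqrt z\,\bar s\right\}$$
has probability at least $1-2F(\sqrt z)$ under $\theta_N$, and at most $2F(z)$ under $\theta_N'$.

Apply (13) to these two models, writing $a_l=a_l(f_{\theta_N})$. The left side is at least $(1+o(1))z^2/2$ as $z\to\infty$. For fixed $n$ and $z$, the function $\chi/f_\theta$ is bounded, so a Taylor expansion bounds the right side by $\frac{\tau^2}2\sum_la_l\bar\imath_l+o(1)$ as $N\to\infty$. Taking $z$ and then $N$ large, we get
$$\sum_la_l\bar\imath_l\ge(1-\delta)\,(\underline\psi')^2/\bar s^2,\qquad\mathbb P_{f_{\theta_N}}(E_N)\ge1-\delta.$$
Insert (15)–(17). For $\Theta$, then $n$, then $z$, then $N$ large enough,
$$a_d+\frac{1-a_d}\Lambda\ge\frac{1-3\delta}\rho.\tag{19}$$

*Step 4: back to the reference model.* By (15), $E_N\subset\{\hat h>\varepsilon'\}$ for large $n$ and $N$. Apply (13) with $f=f_{\theta_N}$, $f'=1$ and $E=E_N$, and use (18) and (19). Letting $\delta\to0$ proves (14).

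The right side of (14) equals $\frac{\varepsilon^2}2\max_{\mathcal C}Q_\alpha(\varphi^2)+O(\varepsilon^3)$, and $h_\varepsilon\sim\varepsilon$. The left side of (2) is therefore at most $\frac12\inf_{\Phi}\max_{\mathcal C}Q_\alpha(\varphi^2)$. The function $Q_\alpha(\varphi^2)$ is linear in $\alpha$ on the compact convex set $\mathcal C$, and convex and continuous in $\varphi$ on the convex set $\Phi$. By the minimax theorem [18], the infimum and the maximum can be exchanged. This gives (2).

For (3), use (2) to choose $\varepsilon_k\downarrow0$ and increasing $N_k\ge k/\varepsilon_k^2$ such that
$$-\frac1{N\varepsilon_k^2}\log\mathbb P(|\hat h|>r\varepsilon_k)\le\frac{r^2}{2v_*}+\frac1k$$
for all $N\ge N_k$ and $r\in\{1/k,2/k,\dots,k\}$. Set $b_N=\varepsilon_k\sqrt N$ for $N_k\le N<N_{k+1}$. This is a scale, and (3) follows by monotonicity in $r$. $\square$

*Proof of Corollary 6.1.* Let $\Omega_d$ be the stratum on which $h$ is not sub-Gaussian. Proposal $d$ is $\infty$-heavy with $G=\Omega_d\cap\{|\bar h|\ge1\}$, and $\mathcal C=\{e_d\}$. Choose $\varphi\in\Phi$ supported by another stratum on which $h$ is not constant. The right side of (14) is then zero. $\square$

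## REFERENCES

[1] R.R. Bahadur, On the asymptotic efficiency of tests and estimates. *Sankhyā* **22** (1960) 229–252.

[2] R.R. Bahadur, On Fisher's bound for asymptotic variances. *Ann. Math. Statist.* **35** (1964) 1545–1552.

[3] E. Ben Gal, Finite-sample lower bounds for estimating the relative variance in importance sampling. arXiv:2612.08027 (2026).

[4] B. Delyon and F. Portier, Asymptotic optimality of adaptive importance sampling. *Advances in Neural Information Processing Systems* **31** (2018).

[5] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*. Springer, second edition (1998).

[6] R. Douc, A. Guillin, J.-M. Marin and C.P. Robert, Minimum variance importance sampling via Population Monte Carlo. *ESAIM: PS* **11** (2007) 427–447.

[7] R. Douc, A. Guillin and J. Najim, Moderate deviations for particle filtering. *Ann. Appl. Probab.* **15** (2005) 587–614.

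[8] P. Eichelsbacher and M. Löwe, Moderate deviations for i.i.d. random variables. *ESAIM: PS* **7** (2003) 209–218.

[9] P. Étoré and B. Jourdain, Adaptive optimal allocation in stratified sampling methods. *Methodol. Comput. Appl. Probab.* **12** (2010) 335–360.

[10] L. Fan and P.W. Glynn, The fragility of optimized bandit algorithms. arXiv:2109.13595 (2021).

[11] P. Glynn and S. Juneja, Selecting the best system and multi-armed bandits. arXiv:1507.04564 (2018).

[12] H.Y. He and A.B. Owen, Optimal mixture weights in multiple importance sampling. arXiv:1411.3954 (2014).

[13] E. Kaufmann, O. Cappé and A. Garivier, On the complexity of best-arm identification in multi-armed bandit models. *J. Mach. Learn. Res.* **17** (2016) 1–42.

[14] A. Kong, P. McCullagh, X.-L. Meng, D. Nicolae and Z. Tan, A theory of statistical models for Monte Carlo integration. *J. Royal Statist. Soc. Series B* **65** (2003) 585–604.

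[15] Z. Li and Y. Wan, Large deviations in ranking and selection: limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669 (2026).

[16] A.V. Nagaev, Integral limit theorems taking large deviations into account when Cramér's condition does not hold. I. *Theory Probab. Appl.* **14** (1969) 51–64.

[17] P. Nyquist, Moderate deviation principles for importance sampling estimators of risk measures. *J. Appl. Probab.* **54** (2017) 490–506.

[18] M. Sion, On general minimax theorems. *Pacific J. Math.* **8** (1958) 171–176.
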